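# Regenerating Informative Samples: The Minimax Rate of Loss-Guided Risk-Averse Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Value-at-Risk (CVaR) scores a model on its worst $\tau=1-\beta$ fraction of inputs, which are hard to collect when $\tau$ is small. Kim et al. (2025) generate such inputs by tilting a generative model with the loss of one reference model. Their bound on the excess CVaR after $K$ samples has order $1/(\tau\sqrt K)$. We determine the optimal rate when $T$ reference models may guide the generator. For convex $G$-Lipschitz losses on a domain of diameter $R$, every $\beta$, and $1\le T\le K^{2/5}$, the dimension-free minimax excess CVaR is, up to universal constants,

$$GR\left(\frac1{\sqrt K}+\frac{\min\{T,\Lambda\}}{T\sqrt{T+\tau K}}\right),\qquad \Lambda=1+\frac{\log(1/\tau)}{\log(eK)}.$$

In particular, for large $K$, order $\tau^{-1/2}$ reference models are necessary and sufficient to remove all dependence on $\beta$. The upper bound needs neither smoothness nor normalizing constants. The lower bound holds even if all normalizing constants are supplied.

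## 1 Introduction

A model used in a safety-critical system must perform well on rare inputs. CVaR expresses this requirement as the mean loss over the worst $\tau$ fraction of the data (Rockafellar and Uryasev, 2000). Among $K$ ordinary samples, only about $\tau K$ fall in that fraction.

Guided generative models offer a way to obtain more of them. The RAMIS method of Kim et al. (2025) samples from $q\propto\varphi(\ell(\theta_0;\cdot))\,p$, where $p$ is the data distribution, $\theta_0$ is a pretrained model and $\varphi$ is nondecreasing. Their Theorem 1 gives an error of order $\sqrt{\hat v(q)/K}$. However, the noise term $\hat v(q)$ exceeds $\tau^{-2}$ for every $q$, so guidance does not improve the order of the bound in $\tau$.

The tail moves as the model is trained, which suggests updating the reference model. Each update forces generation to wait for training. This leads to the question studied here: *how much accuracy does each additional reference model buy?* The contributions are as follows.

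**Framework Design.** We give an accelerated method that samples each input at a rate inversely proportional to its distance below the loss threshold. Only the tail of the training set is regenerated, yet the result is distributed exactly as a fresh sample.

**Theoretical Analysis.** We prove the rate in the abstract with no hidden logarithms, using only samples from the guided generator.

**Optimality.** We prove a matching lower bound for all algorithms and all nondecreasing weight functions.

## 2 Related Work

**Convergence Rates for CVaR Minimization.** Kim et al. (2025) build on the subgradient analysis of Meng and Gower (2023). With samples from $p$ alone, Levy et al. (2020) attain $1/\sqrt{\tau K}$ up to logarithms and prove a matching lower bound. Our case $T=1$ recovers this known rate.

**Adaptive Importance Sampling.** Adaptive proposals for tail risk are studied by Curi et al. (2020), Pieraccini and Vanzan (2025), and Asness et al. (2026). The closest rates come from ball acceleration (Carmon et al., 2021; Carmon and Hausler, 2022). For $N$ stored losses, the latter work needs $\tilde O(N\epsilon^{-2/3}+\epsilon^{-2})$ evaluations. This corresponds to error $K^{-1/2}+T^{-3/2}$, up to powers of $\log(NK)$, after $K$ sampled gradients and $T$ full passes. The exponent $3/2$, and the use of entropic smoothing to keep a proposal valid in a ball, come from that line of work.

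**Limited Adaptivity and Sample Reuse.** Haghtalab et al. (2025) trade rounds against samples when learning from a fixed list of distributions. Jin et al. (2025) reuse samples across proximal subproblems solved with full-batch queries. Our reuse rests instead on the spatial Markov property of Poisson processes (Last and Molchanov, 2022), and resembles partial rejection sampling (Guo et al., 2019).

**Scope and Distinctiveness of the Present Approach.** We also borrow accelerated proximal steps (Güler, 1992), their minibatch analysis by stability (Wang et al., 2017), the cancellation of noise by convexity slack (Allen-Zhu, 2017), inverse-gap weights (Abe and Long, 1999), and chains of random directions (Nemirovski, 1994; Woodworth and Srebro, 2016). To our knowledge, the rate $1/(T\sqrt{\tau K})$, the exact factor $\Lambda$, and the matching lower bound for guided generation are new.

## 3 Preliminaries and Problem Formulation

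### 3.1 Loss-Guided Sampling

The loss $\ell$ and parameter set $\Theta$ are known, and $p$ is unknown. Given a *reference model* $\theta\in\Theta$ and a nondecreasing $\varphi\ge0$, the generator returns an independent sample from

$$q(d\mathbf x)=\frac{\varphi(\ell(\theta;\mathbf x))}{Z}\,p(d\mathbf x),\qquad Z=\mathbb E_p\,\varphi(\ell(\theta;\mathbf X))\in(0,\infty).\tag{1}$$

The normalizer $Z$ is not returned. A *$(K,T)$-procedure* chooses reference models and weight functions adaptively. On every instance it uses, in expectation, at most $K$ samples and at most $T$ distinct reference models. Computation on samples already drawn is unrestricted. RAMIS has $T=1$ and is also given $Z$.

### 3.2 Risk-Averse Learning via Conditional Value-at-Risk

For $\phi=(\theta,\alpha)$, define

$$F_\beta(\phi)=\alpha+\tau^{-1}\mathbb E_p(\ell(\theta;\mathbf X)-\alpha)^+,\qquad \mathrm{CVaR}_\beta(\theta)=\min_\alpha F_\beta(\theta,\alpha).$$

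Let $F^*=\min_\Theta\mathrm{CVaR}_\beta$. The *error* of an output $\hat\theta\in\Theta$ is $\mathbb E\,\mathrm{CVaR}_\beta(\hat\theta)-F^*$. The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide only universal constants.

## 4 Risk-Averse Model Training via Tail Regeneration

**Key Idea.** An input far below the threshold can matter at the next iterate only if its hinge loss changes slope between the two iterates. That change creates slack in the convexity inequality, and the slack pays for the input's sampling error. Such inputs can therefore be sampled sparsely. Moreover, inputs that remain below the threshold do not affect the update, so they can be kept for the next iteration.

### 4.1 Algorithm

Rescale so that $G=R=1$, and shift the losses so that the initial threshold is $\alpha_0=0$. Let $\Phi=\Theta\times[-2,4]$.

The method runs in phases. A phase has parameters $\epsilon\in(0,1]$, $\gamma\in(0,\frac12]$ and $b\ge e$, which determine

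$$\sigma=\frac{\epsilon}{\log(e/\tau)},\quad \eta=\sigma\log b,\quad \delta=\min\{\gamma\epsilon,\sigma\},\quad \lambda=\frac{\epsilon}{\gamma^2},\quad n=\Big\lceil\frac{16}{\gamma}\Big\rceil.$$

Attach an exponential offset to each input. For $\xi=(\mathbf x,\omega)$, let $\nu=\tau^{-1}\,p\otimes\mathrm{Exp}(1)$ and

$$u_\xi(\phi)=\ell(\theta;\mathbf x)+\sigma\omega-\alpha,\qquad M(\phi)=\nu\{\xi:u_\xi(\phi)\ge0\}.$$

We use two routines. Lemma 5 simulates both from (1) with the single reference model $\theta$.

- $\mathtt{Test}(\phi)$ answers *high* if $M(\phi)\ge12$ and *low* if $M(\phi)\le3$. Otherwise either answer is allowed.
- $\mathtt{Draw}(\phi,\psi)$, for bounded nondecreasing $\psi\ge0$, returns a Poisson process of intensity $\psi(u_\xi(\phi))\,\nu(d\xi)$.

**Algorithm 1: One phase of tail regeneration**

**Input:** $\phi=(\theta,\alpha)\in\Phi$ and $\epsilon,\gamma,b$. **Output:** $\frac1n\sum_{t=1}^n\phi_t$.

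1. Set $z\leftarrow(\theta_0,0)$.
2. For $t=1,\dots,n$, perform Lines 3–6.
3. While $\mathtt{Test}(\phi)$ is high, set $\alpha\leftarrow\alpha+\sigma$.
4. Let $\Pi$ be a fresh Poisson process of intensity $\rho\nu$, where
$$\rho(\xi)=\frac{4}{\lambda\min\{\eta,\max\{\delta,-u_\xi(\phi)\}\}}.$$
5. Set $y=(1-\gamma)\phi+\gamma z$ and $\mathcal C=(1-\gamma)\phi+\gamma\Phi$. Writing $\alpha_w$ for the last coordinate of $w$, compute
$$\phi_t=\arg\min_{w\in\mathcal C}\ \hat H(w)+\frac\lambda2\|w-y\|^2,\qquad \hat H(w)=\alpha_w+\sum_{\xi\in\Pi}\frac{u_\xi(w)^+}{\rho(\xi)}.$$
6. Set $z\leftarrow z+(\phi_t-y)/\gamma$ and $\phi\leftarrow\phi_t$.

**Line 3:** Raising the threshold ensures $M(\phi)\le12$, so the densely sampled region is small.

**Lines 4–6:** These lines perform an accelerated proximal step on an importance-weighted sample.

**Importance Sampling Mechanism.** Split $\Pi$ into a *pool* of constant intensity $\rho_0=4/(\lambda\eta)$ and an *excess* of intensity $\rho-\rho_0$, both relative to $\nu$. The excess takes one call to $\mathtt{Draw}$. Generating the whole pool at every iteration would be too costly. If $\tau K\ge T$, we store it and regenerate only its tail (Lemma 3). Otherwise we generate only the part needed in Line 5 (Lemma 4). Both implementations give the iterates exactly the law specified by Algorithm 1.

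### 4.2 Theoretical Analysis

**Assumption 1 (Convex Lipschitz loss).** The set $\Theta\subset\mathbb R^d$ is compact and convex, has diameter at most $R$, and contains $\theta_0$. Each $\ell(\cdot;\mathbf x)$ is convex and $G$-Lipschitz, and $\ell(\theta_0;\cdot)$ is integrable. The given threshold $\alpha_0$ satisfies $|\alpha_0-\alpha^*|\le GR$ for some minimizer $\phi^*=(\theta^*,\alpha^*)$ of $F_\beta$.

With $\Lambda$ as in the abstract, put

$$\mathcal R(K,T)=\frac1{\sqrt K}+\frac{\min\{T,\Lambda\}}{T\sqrt{T+\tau K}}.$$

**Theorem 1 (Convergence Rate).** *For every $\beta\in(0,1)$ and $1\le T\le K^{2/5}$, there is a $(K,T)$-procedure whose error under Assumption 1 is $O(GR\,\mathcal R(K,T))$.*

**Theorem 2 (Matching Lower Bound).** *There is a universal $c>0$ with the following property. For all $\beta\in(0,1)$, all $K,T\ge1$ and all sufficiently large $d$, every $(K,T)$-procedure has error at least $c\,GR\,\mathcal R(K,T)$ on some instance satisfying Assumption 1. This holds even if the procedure is told the law of $\ell(\theta;\mathbf X)$ at each reference model. Without that extra information, and for $\beta\ge\frac12$, the losses can be taken affine.*

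A simpler method, with one subgradient per sample, covers the two extremes of adaptivity.

**Proposition 1 (Self-Normalized Subgradient Steps).** *Under Assumption 1, for every real $n\ge1$ one can compute $\bar\phi$ with $\mathbb EF_\beta(\bar\phi)-F^*\le6GR/\sqrt n$ using either (a) $\lceil n/\tau\rceil$ samples from $p$, or (b) at most $10n$ guided samples and reference models in expectation.*

**Remark 1 (Comparison with RAMIS).** Kim et al. (2025) bound gradients on the ball $\|\theta\|\le\kappa$ by a bounded function $w^*(\mathbf x)\ge1$. Assumption 1 then holds on that ball with $R=2\kappa$ and $G=\sup w^*$, enlarged if needed to cover $|\alpha_0-\alpha^*|$. This distance also enters their bound. By Cauchy–Schwarz, their noise term satisfies $\hat v(q)\ge(\mathbb E_pw^*)^2/\tau^2$. For $\tau K\ge T$, the corresponding term in Theorem 1 has order

$$G^2\Big(1+\frac1{T^2\tau}\Big).$$

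For example, let $\tau=K^{-1/2}$. Their bound does not tend to zero, and unguided sampling gives $K^{-1/4}$. Theorem 1 gives $K^{-1/2}$ with $T=K^{1/4}$, whereas a $T^{-3/2}$ rate would require $T=K^{1/3}$.

**Remark 2 (Cost of a $\beta$-Free Rate).** Suppose $\Lambda\le K^{1/10}$, which for large $K$ excludes only superpolynomially small $\tau$. The number of reference models necessary and sufficient for error $O(GR/\sqrt K)$ has order

$$T^*=\min\{\tau^{-1/2},(K\Lambda^2)^{1/3}\}.$$

For sufficiency, $T^*\le K^{2/5}$ and $\mathcal R(K,T^*)\le3/\sqrt K$, since $\Lambda\le2$ when the first entry is the smaller one. For necessity, $\mathcal R\lesssim K^{-1/2}$ forces $T^2\tau\gtrsim1$ or $T^3\gtrsim K\min\{T,\Lambda\}^2$. Under this condition on $\Lambda$, the two theorems therefore match for every $T\ge1$.

## 5 Discussion, Limitations of Work, and Future Directions

In the worst case, guidance by one model is no better than ordinary sampling. For large $K$, about $(1-\beta)^{-1/2}$ updates of the guide reduce the sample cost of CVaR minimization to that of mean-risk minimization.

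The results are theoretical. Like the theorem of Kim et al., they assume convexity and exact sampling from (1), and sharp tilts may be harder for a diffusion model to realize than mild ones. Algorithm 1 solves a convex program at each iteration, so Theorem 1 does not bound running time. Our constant is a uniform Lipschitz bound, whereas theirs averages over inputs. Finally, we do not determine the rate throughout the region where both $T>K^{2/5}$ and $\Lambda>K^{1/10}$.

## References

N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

W. Asness, B. Keith, B. Lazarov, A. Malandii, and S. Uryasev. Exponential adaptive smoothing and importance sampling for optimization of the conditional value-at-risk. arXiv:2606.11515, 2026.

Y. Carmon and D. Hausler. Distributionally robust optimization via ball oracle acceleration. *NeurIPS*, 2022.

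Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.

S. Curi, K. Levy, S. Jegelka, and A. Krause. Adaptive sampling for stochastic risk-averse learning. *NeurIPS*, 2020.

O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 1992.

H. Guo, M. Jerrum, and J. Liu. Uniform sampling through the Lovász local lemma. *J. ACM*, 2019.

N. Haghtalab, O. Montasser, and M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.

M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016.

Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

H. Kim, T. Lee, H. Kim, and G. de Veciana. Generating informative samples for risk-averse fine-tuning of downstream tasks. *NeurIPS*, 2025.

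G. Last and I. Molchanov. Poisson hulls. arXiv:2212.02150, 2022.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

D. Levy, Y. Carmon, J. Duchi, and A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.

S. Y. Meng and R. Gower. A model-based method for minimizing CVaR and beyond. *ICML*, 2023.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

S. Pieraccini and T. Vanzan. An adaptive importance sampling algorithm for risk-averse optimization. arXiv:2502.10084, 2025.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2000.

J. Wang, W. Wang, and N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch prox. *COLT*, 2017.

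B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## A Technical Results

We use two published results.

**Mecke's formula** (Last and Penrose, 2017, Chapter 4). If $\Pi$ is Poisson with finite intensity $\rho\nu$, where $\rho>0$, and $f\ge0$ is measurable, then

$$\mathbb E\int f(\xi,\Pi)\,\nu(d\xi)=\mathbb E\sum_{\xi\in\Pi}\frac{f(\xi,\Pi\setminus\xi)}{\rho(\xi)}.\tag{2}$$

**Coin doubling** (Huber, 2016, Theorem 1). From a coin of unknown bias $s\le1/3$, one can simulate a coin of bias exactly $2s$ using at most $57$ flips in expectation.

### A.1 Proof of Theorem 1

Use the normalization of Section 4.1, so that $|\alpha^*|\le1$. Each $u_\xi$ is convex and $\sqrt2$-Lipschitz. Define

$$H(\phi)=\alpha+\int u_\xi(\phi)^+\,d\nu,\qquad \Delta(\phi)=H(\phi)-F^*.$$

The function $H$ is convex, dominates $F_\beta$, and is nondecreasing in $\sigma$. For now, treat $\mathtt{Test}$ and $\mathtt{Draw}$ as exact.

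**Lemma 1 (Exponential offsets).**

*(a) $H(\theta,\alpha+\sigma\log(1/\tau))\le F_\beta(\theta,\alpha)+\epsilon$.*

*(b) $M(\theta,\alpha-s)\le e^{s/\sigma}M(\theta,\alpha)$ for $s\ge0$.*

*(c) $H(\theta,\alpha)-H(\theta,\alpha+\sigma)\ge\sigma(M(\theta,\alpha)/2-1)$. In particular, $M\le2+2\Delta/\sigma$.*

*(d) $M(\theta,\alpha)\le2$ for $\alpha\ge3$.*

*Proof.* For (a), use subadditivity of $(\cdot)^+$ and $\mathbb E(\omega-\log(1/\tau))^+=\tau$. Part (b) follows from $\tau M(\theta,\alpha)=\mathbb E_p\min\{1,e^{(\ell(\theta;\mathbf X)-\alpha)/\sigma}\}$.

The difference in (c) equals $\int_0^\sigma(M(\theta,\alpha+s)-1)\,ds$. Apply (b) and $1-e^{-1}\ge\frac12$.

For (d), $u_\xi(\theta,3)\ge0$ implies $\sigma\omega\ge1$ or $\ell(\theta^*;\mathbf x)>\alpha^*$. The first event has probability at most $\tau$ because $\epsilon\le1$. So does the second, by optimality of $\alpha^*$. ∎

Thus every raise in Line 3 stays in $\Phi$ and lowers $H$ by at least $\sigma/2$. The comparison point $\phi^\circ=(\theta^*,\alpha^*+\sigma\log(1/\tau))$ lies in $\Phi$. It satisfies $\Delta(\phi^\circ)\le\epsilon$ and $\|(\theta_0,0)-\phi^\circ\|^2\le5$.

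**Lemma 2 (One iteration).** *Condition on $\phi,z$ after Line 3, and let $\phi',z'$ be their values after Line 6. Then*

$$\mathbb E\Delta(\phi')+\frac\epsilon2\mathbb E\big[\|z'-z\|^2+\|z'-\phi^\circ\|^2\big]\le(1-\gamma)\Delta(\phi)+\frac\epsilon2\|z-\phi^\circ\|^2+18\gamma\epsilon.$$

*Proof.* Write $u^+=\max_{c\in[0,1]}cu$. The minimax theorem gives $c_\xi\in[0,1]$ such that

$$\mathcal L(w)=\alpha_w+\sum_{\xi\in\Pi}c_\xi u_\xi(w)/\rho(\xi)$$

equals $\hat H$ at $\phi'$, and $\phi'$ minimizes $\mathcal L+\frac\lambda2\|\cdot-y\|^2$ on $\mathcal C$. Put

$$s_\xi=(-u_\xi(\phi))^+,\qquad S=\sum_{\xi\in\Pi}c_\xi s_\xi/\rho(\xi).$$

Then $\mathcal L\le\hat H$ and $\mathcal L(\phi)\le\hat H(\phi)-S$. Compare $\phi'$ with $(1-\gamma)\phi+\gamma\phi^\circ$, using strong convexity and $\lambda\gamma^2=\epsilon$:

$$\hat H(\phi')+\frac\epsilon2\big(\|z'-z\|^2+\|z'-\phi^\circ\|^2\big)\le(1-\gamma)(\hat H(\phi)-S)+\gamma\hat H(\phi^\circ)+\frac\epsilon2\|z-\phi^\circ\|^2.\tag{3}$$

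Let $\phi'_{-\xi}$ minimize the objective of Line 5 with the point $\xi$ deleted. Adding $c_\xi u_\xi/\rho(\xi)$ to that objective gives a function that dominates $\mathcal L+\frac\lambda2\|\cdot-y\|^2$, with equality at $\phi'$. This function is therefore minimized at $\phi'$. Adding the two strong convexity inequalities yields

$$\|\phi'-\phi'_{-\xi}\|\le\frac{\sqrt2\,c_\xi}{\lambda\rho(\xi)}.\tag{4}$$

Consequently,

$$u_\xi(\phi'_{-\xi})^+-u_\xi(\phi')^+\le\frac{2c_\xi}{\lambda\rho(\xi)}\le\frac{c_\xi s_\xi}2+\frac\delta2\mathbf 1\{s_\xi\le\delta\}.$$

Lemma 1(b) gives $\nu\{s_\xi\le\delta\}\le12e$. Hence (2) implies

$$\mathbb EH(\phi')\le\mathbb E\hat H(\phi')+\tfrac12\mathbb ES+6e\delta.$$

Take expectations in (3), where $\hat H$ is unbiased at the fixed points $\phi$ and $\phi^\circ$. Since $1-\gamma\ge\frac12$, the terms in $S$ have nonpositive sum. Finally, $\gamma\Delta(\phi^\circ)+6e\delta\le18\gamma\epsilon$. ∎

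**Progress in one phase.** Let $D_0$ be the expected value of $\Delta$ at the input, let $D_t=\mathbb E\Delta(\phi_t)$, and let $N_\uparrow$ count the raises. Write $z_t$ for $z$ after iteration $t$. Summing Lemma 2 gives

$$\gamma\sum_{t=1}^nD_t+\frac\sigma4\mathbb EN_\uparrow+\frac\epsilon2\sum_{t=1}^n\mathbb E\|z_t-z_{t-1}\|^2\le D_0+\frac52\epsilon+18n\gamma\epsilon.$$

Since $16\le n\gamma\le17$, convexity gives

$$\mathbb E\Delta(\text{output})\le D_0/16+19\epsilon.\tag{5}$$

If $D_0\lesssim\epsilon$, then, using Lemma 1(c) for the last bound,

$$\sum_t\mathbb E\|z_t-z_{t-1}\|^2\lesssim1,\qquad \mathbb EN_\uparrow\lesssim\log\frac e\tau,\qquad \sum_t\mathbb EM(\phi_t)\lesssim\frac{\log(e/\tau)}\gamma.\tag{6}$$

The expected size of the excess, summed over the phase, is at most

$$\frac{4n}\lambda\int_\delta^\eta\frac{12e^{s/\sigma}}{s^2}\,ds\le\frac{48n}\lambda\Big(\frac e\delta+\frac b\sigma\Big)\lesssim\frac1{\epsilon^2}+\frac{\gamma b}{\epsilon\sigma}.\tag{7}$$

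Here we used Lemma 1(b) and split the integral at $\sigma$. It remains to supply the pool.

**Lemma 3 (Regenerating the tail).** *After Line 5, let $V=\{\xi:u_\xi(\phi_t)\ge0\}$. Replace the pool points in $V$ by an independent Poisson process of intensity $\rho_0\nu|_V$. The new pool is Poisson with intensity $\rho_0\nu$ and is independent of all iterates so far.*

*Proof.* Condition on the earlier iterates, the $\mathtt{Test}$ answers and the current excess. By induction, the pool $\mathcal P$ is still Poisson. Write $\phi_t=X(\mathcal P)$, take an independent copy $\mathcal P'$, and set

$$\mathcal A=\mathcal P|_V\cup\mathcal P'|_{V^c},\qquad \mathcal A'=\mathcal P'|_V\cup\mathcal P|_{V^c}.$$

A point outside $V$ contributes a term that vanishes near $\phi_t$. Adding or deleting finitely many such terms preserves the minimizer of the convex objective. Hence $X(\mathcal A)=\phi_t$, and the map $(\mathcal P,\mathcal P')\mapsto(\mathcal A,\mathcal A')$ is an involution.

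Given $\mathcal P\cup\mathcal P'$, the assignment of its points to the two processes is uniform on a finite set. An involution preserves this law. Thus $\mathcal A$ and $\mathcal A'$ are independent Poisson processes. The new pool is $\mathcal A'$, while $\phi_t$ is a function of $\mathcal A$. ∎

The replacement is one call to $\mathtt{Draw}$, at the reference model that the next iteration also uses. By (6), a phase uses $O(1/\gamma)$ reference models. Its expected number of generated pool points is

$$O\big(\rho_0/\tau+\rho_0\gamma^{-1}\log(e/\tau)\big).\tag{8}$$

**Lemma 4 (Generating the pool on demand).** *Suppose $D_0\lesssim\epsilon$ and $\eta\gtrsim\gamma^{3/2}$. A phase can be implemented using, in expectation, $O(1/\gamma)$ reference models, $O(\gamma^{-3/2})$ calls to $\mathtt{Draw}$, and $O(b^2(\gamma^{-1}\epsilon^{-1}+\gamma^{-2}))$ generated pool points.*

*Proof.* Fix an iteration, condition on $\phi,z$, and draw the excess. Let $P$ be the objective in Line 5. Write $y=(\theta_y,\alpha_y)$ and $\mathcal C=\mathcal C_\Theta\times[a_-,a_+]$, where $a_+-a_-=6\gamma$. Put $r=\eta/2$ and $L=\lceil6\gamma/r\rceil$, and define

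$$\mathcal C_k=\begin{cases}\{\theta_y\}\times[\max\{a_-,a_+-(k+L)r\},\,a_+],&-L\le k\le0,\\ \{\vartheta\in\mathcal C_\Theta:\|\vartheta-\theta_y\|\le r\sqrt k\}\times[a_-,a_+],&k\ge0.\end{cases}$$

Let $w_k=(\vartheta_k,a_k)$ minimize $P$ on $\mathcal C_k$. Let $D$ be the distance from $\theta_y$ to the model coordinate of $\phi_t$. For $k\ge1$, the point $\vartheta_k$ lies strictly inside its ball exactly when $k>D^2/r^2$, and then $w_k=\phi_t$.

*Consecutive minimizers are close.* For $k<0$, the model is fixed and $|a_{k+1}-a_k|\le r$.

For $0\le k\le D^2/r^2$, consider the strictly convex function $\bar P(\vartheta)=\min_{a\in[a_-,a_+]}P(\vartheta,a)$. The point $\vartheta_k$ is the only point of the convex set $\{\bar P\le\bar P(\vartheta_k)\}$ in its ball. It is therefore the projection of $\theta_y$ onto that set, which contains $\vartheta_{k+1}$. Hence

$$\|\vartheta_{k+1}-\vartheta_k\|^2\le\|\vartheta_{k+1}-\theta_y\|^2-\|\vartheta_k-\theta_y\|^2\le r^2.$$

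The right derivative of $P$ in the threshold is

$$\partial_a^+P(\vartheta,a)=1+\lambda(a-\alpha_y)-\sum_{\xi\in\Pi}\mathbf 1\{u_\xi(\vartheta,a)>0\}/\rho(\xi).\tag{9}$$

It satisfies $\partial_a^+P(\vartheta',a+\|\vartheta-\vartheta'\|)\ge\partial_a^+P(\vartheta,a)$. The optimal threshold is thus $1$-Lipschitz in $\vartheta$, and again $|a_{k+1}-a_k|\le r$. In both cases, $u_\xi(w_{k+1})\le u_\xi(w_k)+\eta$ for all $\xi$.

*Implementation.* Points outside $U_k=\{\xi:u_\xi(w_k)\ge-\eta\}$ are strictly inactive at $w_{k+1}$. So $w_{k+1}$ can be computed from $\Pi\cap U_k$.

Start at $w_{-L}=(\theta_y,a_+)$. At step $k$, call $\mathtt{Draw}$ with intensity $\rho_0\nu|_{U_k}$, and discard the new points that lie in earlier sets $U_j$. By independence on disjoint sets, this reveals a single Poisson pool. Calls occur exactly for $-L\le k\le D^2/r^2$, and they use at most $1+D^2/r^2$ reference models.

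*Size of the calls.* Put $N_k=\nu\{u_\xi(w_k)\ge\eta\}$. Lemma 1(b) gives $\nu(U_k)\le b^2N_k$.

We have $M(\vartheta,a_+)\le12$ for all $\vartheta\in\mathcal C_\Theta$. Indeed, if $\alpha\le3$, then $a_+\ge\alpha+\gamma$ and $\|\vartheta-\theta\|\le\gamma$, so $M(\vartheta,a_+)\le M(\phi)$. Otherwise Lemma 1(d) applies. Thus $N_k\le12$ whenever $a_k\ge a_+-r$.

For the remaining case, apply (2) to the indicator of

$$k\le D^2/r^2,\qquad a_k<a_+-r,\qquad u_\xi(w_k)\ge\eta.$$

The bound (4) holds on every $\mathcal C_k$. Deleting a point therefore moves $w_k$ and $\phi_t$ by at most $\sqrt2\eta/4<r$. If the three conditions hold for $\Pi\setminus\xi$, then for $\Pi$ we have

$$k\le(1+D/r)^2,\qquad a_k<a_+,\qquad u_\xi(w_k)>0.$$

When $a_k<a_+$, the derivative (9) is nonnegative at $w_k$, so its sum is at most $1+6\lambda\gamma$. Combining the two cases,

$$\mathbb E\big[\nu(U_k)\mathbf 1\{k\le D^2/r^2\}\big]\le b^2(13+6\lambda\gamma)\,\mathbb P\big(k\le(1+D/r)^2\big).$$

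Now sum over $k\ge-L$ and over the iterations. Since $D\le\gamma\|z_t-z_{t-1}\|$, (6) gives $\sum_t\mathbb ED^2/r^2\lesssim\gamma^2/\eta^2\lesssim1/\gamma$. Also $nL\lesssim\gamma^{-3/2}$. These give the first two counts. The third is $O(\rho_0b^2(1+\epsilon/\gamma)\gamma^{-3/2})$, and $\rho_0\lesssim\sqrt\gamma/\epsilon$. ∎

**Lemma 5 (No normalizers are needed).** *Each call to $\mathtt{Test}$ or $\mathtt{Draw}$ can be simulated from (1) with failure probability at most $K^{-4}$. The expected number of samples used until completion or failure is $O(\log(eK)+Y)$. Here $Y$ is the mean size of the requested process, and $Y=0$ for $\mathtt{Test}$.*

*Proof.* To sample $\xi$ proportionally to $\psi(u_\xi(\phi))\nu$, use (1) with the nondecreasing weight

$$\varphi(l)=\int_0^\infty\psi(l+\sigma\omega-\alpha)e^{-\omega}\,d\omega,$$

and then draw $\omega$ from its known conditional law.

For $c>0$, sample in this way with $\psi+c\tau$, and declare heads with probability $\psi/(\psi+c\tau)$. This coin has bias $s_c=I/(I+c)$, where $I=\int\psi(u_\xi(\phi))\,d\nu$. Let $k=\lceil400\log(eK)\rceil$.

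For $\mathtt{Test}$, take $\psi=\mathbf 1_{[0,\infty)}$ and $c=6$, and use the majority of $k$ flips. The bias is at least $2/3$ in the high case and at most $1/3$ in the low case. Hoeffding's inequality gives the claim.

For $\mathtt{Draw}$, we have $I=Y$. Try $c=k,2k,4k,\dots$, making $c$ flips each time, and stop when the fraction of heads is at most $1/4$. Stopping with $s_c>1/3$ is a failure, and has probability at most $\sum_ce^{-c/72}\le K^{-4}$. Once $c\ge5Y$, the chance of continuing is at most $e^{-c/72}$. Hence $\mathbb Ec\lesssim k+Y$.

When $s_c\le1/3$, coin doubling and the identity

$$Y/c=\sum_{j\ge1}2^{-j}(2s_c)^j$$

give a coin of bias $Y/c$ at constant expected cost: choose $j$ with probability $2^{-j}$ and require $j$ doubled coins to be heads (Nacu and Peres, 2005). Thinning a $\mathrm{Poisson}(c)$ count by this coin gives a $\mathrm{Poisson}(Y)$ count. Draw that many points proportionally to $\psi\nu$. ∎

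**Choice of parameters.** It suffices to obtain error $O(\mathcal R)$ with at most $CT$ reference models and $C^{5/2}K$ samples, for a universal $C$. Indeed, for $T\ge C$ we can apply that result to $(K/C^{5/2},T/C)$, which changes $\mathcal R$ by a constant factor. For $T<C$, use Proposition 1(a) with $n=\tau\lfloor K\rfloor$, or return $\theta_0$ if $n<1$. The error is then $O((1+\tau K)^{-1/2})=O(\mathcal R)$.

If $\tau K<T<\Lambda$, then $\mathcal R\ge(2T)^{-1/2}$, and Proposition 1(b) with $n=T$ suffices. Two cases remain.

| Case | Condition | $\epsilon_0$ | $b$ | Pool |
|---|---|---|---|---|
| I | $\tau K\ge T$ | $K^{-1/2}+1/(T\sqrt{\tau K})$ | $e\tau^{-1/4}$ | Lemma 3 |
| II | $\tau K<T$, $\Lambda\le T$ | $K^{-1/2}+\Lambda T^{-3/2}$ | $eK^{1/20}$ | Lemma 4 |

In both, $\epsilon_0\le\sqrt2\,\mathcal R$. If $\epsilon_0>1$, return $\theta_0$. Otherwise let

$$\epsilon_j=8^j\epsilon_0,\qquad\gamma_j=4^j/(2T),$$

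and let $J$ be the largest index with $\epsilon_J\le1$ and $\gamma_J\le\frac12$. Run phases $j=J,\dots,0$, passing each output to the next phase.

**Error.** Maximality of $J$ gives $8\epsilon_J\ge\min\{1,T^{3/2}\epsilon_0\}\ge(1+\tau K)^{-1/2}$. Proposition 1(a) therefore supplies a point with expected $F_\beta$-gap $O(\epsilon_J)$. If $\tau\lfloor K\rfloor<1$, use instead $(\theta_0,2)$, whose gap is at most $3$.

Clipping this point's threshold to $[-2,2]$ does not increase $F_\beta$. This is because, for every $\theta$,

$$\mathbb P(\ell(\theta;\mathbf X)>\alpha^*+1)\le\tau\le\mathbb P(\ell(\theta;\mathbf X)\ge\alpha^*-1).$$

The shift in Lemma 1(a) then gives an input in $\Phi$ with $D_0\le C_0\epsilon_J$, for a universal $C_0\ge304$. By (5), phase $j$ outputs an expected gap of at most $(C_0/16+19)\epsilon_j\le C_0\epsilon_j/8$. Decreasing $\sigma$ cannot increase $H$. By induction, $D_0\le C_0\epsilon_j$ in every phase, and the final error is $O(\epsilon_0)$.

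**Cost.** The expected number of reference models is $O(\sum_j1/\gamma_j)=O(T)$. The point counts below decrease geometrically in $j$, so it suffices to bound them at $j=0$.

In Case I, $\eta\ge\epsilon/4$, so $\rho_0\lesssim\gamma^2/\epsilon^2$. By (7) and (8), the expected number of generated points is at most a constant times

$$\frac1{\epsilon^2}+\frac{\gamma^2}{\tau\epsilon^2}+\frac{\gamma b\log(e/\tau)}{\epsilon^2}.$$

At $j=0$, the first two terms are at most $K$. The third is $O(K)$, because $\gamma_0/\epsilon_0^2\le\sqrt\tau K$ and $\tau^{1/4}\log(e/\tau)$ is bounded.

In Case II, $\log(e/\tau)\le\Lambda\log(eK)$ gives $\eta\ge\epsilon/(20\Lambda)\gtrsim\gamma^{3/2}$ in every phase. Lemma 4 and (7) bound the count by a constant times

$$\epsilon^{-2}+b^2(\gamma^{-1}\epsilon^{-1}+\gamma^{-2}).$$

At $j=0$, this is $O(K+K^{1/10}(T\sqrt K+T^2))=O(K)$.

In both cases $\Lambda\le2T$. By (6), the expected number of calls to the two routines is $O(T^{3/2}+T\log^2(eK))=O(K^{3/5})$. The overhead in Lemma 5 is therefore $O(K)$.

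Finally, use the simulated routines, and return $\theta_0$ if the sample count is about to exceed $K^2$. Couple this run with one in which failed calls are corrected. A failure occurs with probability $O(K^{-3})$, so failures add $O(1)$ to both expected costs. By Markov's inequality, the cutoff is reached with probability $O(1/K)$. Excess CVaR never exceeds $1$, so the error grows by $O(1/K)$. This proves Theorem 1. ∎

### A.2 Proof of Theorem 2

By scaling, take $G=R=2$, let $\Theta$ be the unit ball, and set $\theta_0=0$ and $\alpha_0=0$. Draw independent vectors $v_1,\dots,v_m\sim\mathcal N(0,I/d)$. Call their indices *nodes*, and write $\theta[j]=\langle v_j,\theta\rangle$. Each input will encode the positive part of an affine function of at most two of these coordinates.

All parameters are fixed before $d\to\infty$. With probability $1-o(1)$, the Gram matrix of the $v_j$ lies between $I/2$ and $2I$. On this event, the losses below are $2$-Lipschitz, and every vector of squared norm at most $\frac12$ equals $(\theta[j])_j$ for some $\theta\in\Theta$. In each instance some $\theta^*$ then makes every loss zero. Assumption 1 thus holds with $F^*=\alpha^*=0$.

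Stop the procedure before it exceeds $K'=\lceil20K\rceil$ samples or $T'=\lceil20T\rceil$ reference models. On each admissible instance, this changes the output with probability at most $1/10$. It suffices to prove the lower bound for the stopped procedure with probability at least $1/2$.

We give the procedure extra information. A sample discloses its index and the vectors of its nodes, which become *known*. When a reference model $\theta_t$ is chosen, all numbers $\theta_t[j]$ are reported. Treat the output as a final reference model. For any fixed $\zeta>0$, with probability $1-o(1)$,

$$|\theta_t[j]|\le\zeta\quad\text{whenever $j$ is unknown at the time $\theta_t$ is chosen.}\tag{10}$$

To see this, condition on the combinatorial structure of the instance. The history depends on an unknown $v_j$ only through its reported inner products. Its coordinate along each new Gram–Schmidt direction of the reference models is therefore conditionally $\mathcal N(0,1/d)$. There are at most $m(T'+1)$ such coordinates, so (10) follows from Markov's inequality. We halt the experiment if (10) fails.

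We use two elementary facts about inputs with masses $p_i$ and losses $\ell_i\ge0$.

- **(F1)** Since $\varphi$ is nondecreasing, an input with zero reference loss is drawn with probability at most $p_i$. If $\ell_i\le\ell_{i'}$, then input $i$ is drawn with probability at most $p_i/p_{i'}$.
- **(F2)** CVaR is at least the mean loss. It is also at least $\tau^{-1}\sum_{i\in S}p_i\ell_i$ whenever $p(S)\le\tau$.

**Instance 1: the term $K^{-1/2}$.** Let $m=2K'$ and $h=(2m)^{-1/2}$, and give equal mass to the losses $(h-\theta[i])^+$. They vanish when all $\theta[i]=h$. At least half the nodes remain unknown. With $\zeta=h/2$, the output has mean loss at least $h/4\asymp K^{-1/2}$.

This settles the case $T>K$. Assume from now on that $T\le K$.

**Instance 2: the term $1/(T\sqrt{T+\tau K})$.** Set

$$B=40T',\quad W=\lceil\tau K'/B\rceil,\quad m=\lceil100WB/\tau\rceil,\quad h=(8WB)^{-1/2},\quad\mu=\frac h{4B},\quad\zeta=\frac\mu2.$$

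Let $\pi$ be an independent, uniformly random cyclic permutation of the nodes. Call nodes $1,\dots,W$ *sources*. Give equal mass to the $W+m$ losses

$$(h-\theta[s])^+\quad(s\le W),\qquad(\theta[i]-\theta[\pi(i)]-\mu)^+\quad(i\le m).$$

They all vanish when $\theta[j]=(h-\mu d_j)^+$, where $d_j$ is the number of steps from the nearest preceding source to $j$, and $d_j=0$ at sources. This vector has squared norm at most $4WBh^2=\frac12$.

Make the sources known initially, and always reveal every arc $(i,\pi(i))$ that has a known endpoint. Sampling arc $i$ thus reveals $\pi^{-1}(i)$, $\pi(i)$ and $\pi^2(i)$, in that order. By (10), unrevealed arcs have zero loss at every reference model so far. The revealed information therefore determines all loss laws and sampling probabilities.

The revealed arcs divide the nodes into directed paths, called *segments*. Given the history, the cyclic order of the segments is uniform. At most $2W+3K'\le m/8$ arcs are ever revealed, so at least $3m/4$ segments are single nodes.

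Call an arc *dark* if both its endpoints were unknown when the latest reference model was chosen. By (F1), each sample hits a given dark arc with probability at most $1/m$.

Fix a source $s$, and let $w$ be the last node of its segment. The node $w$ is unknown. It can cease to be last only in one of three ways:

1. A newly revealed predecessor $\pi^{-1}(i)$ equals $w$.
2. The sample is the arc leaving $w$, which is dark, or it is the arc entering $w$ and that arc is dark.
3. The sample is the arc entering $w$, and that arc is not dark.

Call the first two events *accidents* and the third an *advance*. Accidents have probability at most $4/m$ per sample, and hence at most $1/25$ in total.

An advance appends a uniformly random other segment. This segment has mean size at most $4/3$, and is a single node with probability at least $3/4$. If it is a single node, the new last arc is dark. Barring accidents, no further advance is then possible until a new reference model is chosen.

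Before the first accident, there are therefore at most $4T'/3$ advances in expectation. They append at most $2T'$ nodes in expectation, so they append $B$ or more with probability at most $1/20$. Also, another source lies within $B$ steps ahead of $s$ with probability at most $WB/(m-1)\le1/99$.

Call $s$ *good* if it has no accident, its advances append fewer than $B$ nodes, and no source lies within $B$ steps ahead of it. Each source is good with probability at least $7/8$. With probability at least $3/4$, at least half the sources are good.

A good source has an unknown node within $B$ steps ahead. By telescoping, its own loss and those of the intervening arcs sum to at least $h-\zeta-B\mu\ge h/2$ at the output. These sets of inputs are disjoint for different good sources, and their total mass is at most $W(B+1)/m\le\tau$. By (F2), the CVaR is at least

$$\frac{Wh}{4\tau(m+W)}\gtrsim\frac hB\gtrsim\frac1{T\sqrt{T+\tau K}}.$$

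**Instance 3: the factor $\min\{T,\Lambda\}$.** Let $Q=20K'^2$ and

$$k=\min\{\lfloor T\rfloor,\lfloor\log(1/\tau)/\log Q\rfloor\}.$$

If $k=0$, then $\Lambda\lesssim1$ and Instance 2 suffices. Otherwise $k\gtrsim\min\{T,\Lambda\}$. Put

$$B=\lceil(T'+1)/k\rceil,\quad m=kB,\quad h=(2m)^{-1/2},\quad\mu=\frac h{8B},\quad\zeta=\frac\mu{2m},$$

so that $T'<m\le2T'$. Let $j(i)=k\lfloor(i-1)/k\rfloor$ and $\theta[0]=h$. Input $i$ has loss and mass

$$\ell_i(\theta)=\big(\theta[j(i)]-\theta[i]-\mu(1+i/m)\big)^+,\qquad p_i=\tau Q^{j(i)+k-i}\le1/Q.$$

The remaining mass has zero loss. All losses vanish when every $\theta[i]=h$. The reported inner products determine the loss laws.

Suppose only nodes below $t$ are known when $\theta_t$ is chosen, and let $i>t$. If $j(i)\ge t$, then (10) gives $\ell_i(\theta_t)=0$. Otherwise $j(i-1)=j(i)$, and (10) gives $\ell_i(\theta_t)\le\ell_{i-1}(\theta_t)$. In both cases, (F1) shows that a sample guided by $\theta_t$ equals input $i$ with probability at most $1/Q$.

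By induction and a union bound, node $m$ remains unknown except with probability $mK'/Q\le1/10$. On that event, the losses $\ell_k,\ell_{2k},\dots,\ell_m$ sum to at least $h-\zeta-2B\mu\ge h/2$ at the output. Each has mass $\tau$. By (F2), the CVaR is at least $h/(2B)\gtrsim k/T^{3/2}$.

The largest of the three lower bounds is at least a constant multiple of $\mathcal R(K,T)$.

**Affine losses.** Suppose $\tau\le\frac12$ and the loss laws are not reported. In each instance, remove the positive parts, halve all masses, and put the remaining mass on the zero function. Still $F^*=\alpha^*=0$.

Now $Z\ge\varphi(0)/2$, so an input with nonpositive loss is drawn with probability at most its original mass. The second bound in (F2) remains valid by padding $S$ with zero losses. Instance 3 therefore loses only a factor of two. In Instance 1, mass at least $1/4$ has loss at least $h/2$, so the CVaR is still at least $h/4$.

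In Instance 2, also subtract $\mu U$ from each arc loss, where $U$ is an independent uniform variable on $[0,1]$ included in the input. Compare the true sampler with one that replaces $\theta_t[i]-\theta_t[\pi(i)]$ by zero on arcs that were unrevealed when $\theta_t$ was chosen. The segment argument applies to this modified sampler, and the path sums are at least $h-\zeta-2B\mu\ge h/4$.

For $|x|\le2\zeta\le\mu$, monotonicity gives

$$\int_0^1|\varphi(x-\mu-\mu U)-\varphi(-\mu-\mu U)|\,dU\le2\varphi(0)\zeta/\mu.$$

The two samplers therefore differ by $O(\zeta/\mu)$ in total variation per sample. Taking $\zeta$ to be a sufficiently small multiple of $\mu/K'$ completes the proof. ∎

### A.3 Proof of Proposition 1

Normalize as in Section 4.1 and start at $\phi_1=(\theta_0,0)$. In case (a), use $\varphi_k\equiv1/\tau$. In case (b), let $\varphi_k(l)=1/\tau$ for $l>\alpha_k$, and $\varphi_k(l)=1$ otherwise.

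Draw $\mathbf x_k$ from (1) with reference model $\theta_k$. In case (a) this is simply a sample from $p$. Let $l_k=\ell(\theta_k;\mathbf x_k)$, let $\nabla_k$ be a corresponding subgradient of norm at most $1$, and set

$$A_k=\frac1{\varphi_k(l_k)},\qquad B_k=\frac{\mathbf 1\{l_k>\alpha_k\}}{\tau\varphi_k(l_k)},\qquad g_k=(B_k\nabla_k,\ A_k-B_k).$$

Let $\phi_{k+1}$ be the projection of $\phi_k-g_k/\sqrt n$ onto $\Theta\times\mathbb R$. Stop at the first $N$ with $\sum_{k\le N}A_k\ge n$, and output $\bar\phi=\sum A_k\phi_k/\sum A_k$.

Let $Z_k$ be the unknown normalizer at step $k$. Given the past, $\mathbb EA_k=1/Z_k$ and $Z_k\mathbb Eg_k\in\partial F_\beta(\phi_k)$. Thus, conditionally,

$$\mathbb E\langle g_k,\phi_k-\phi^*\rangle\ge\mathbb E\big[A_k(F_\beta(\phi_k)-F^*)\big].$$

Since $A_k,B_k\in[0,1]$, we also have $\|g_k\|^2\le A_k+2B_k$.

Truncate $N$ at a fixed integer, and put $a=\alpha_{N+1}-\alpha^*$. We have $\sum A_k\le2n$, and the threshold update gives

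$$\sum B_k=\sum A_k+\sqrt n\,\alpha_{N+1}\le2n+\sqrt n(1+|a|).$$

Summing the projected subgradient inequality, with $\|\phi_1-\phi^*\|^2\le2$, yields

$$\mathbb E\sum A_k(F_\beta(\phi_k)-F^*)+\frac{\sqrt n}2\mathbb Ea^2\le4\sqrt n+1+\mathbb E|a|.$$

Using $|a|\le\sqrt n\,a^2/4+1/\sqrt n$, we obtain

$$\mathbb E\sum A_k(F_\beta(\phi_k)-F^*)+\frac{\sqrt n}4\mathbb Ea^2\le6\sqrt n.$$

In case (a), $N=\lceil n/\tau\rceil$. In case (b), $A_k+B_k\ge1$, so

$$\mathbb EN\le4n+\sqrt n(1+\sqrt{24})\le10n.$$

Monotone convergence removes the truncation. Convexity and $\sum A_k\ge n$ then give $\mathbb EF_\beta(\bar\phi)-F^*\le6/\sqrt n$. ∎
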